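# The Power of Arity in Higher-Order Datalog, With and Without Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Kostopoulos, Nomikos and Rondogiannis proved that $(k+1)$-Order Datalog$^\neg$ captures $k$-EXPTIME on unordered databases. We sharpen their theorem by determining the expressive power at every order $k+1\ge2$ and every *width* $r\ge1$, the largest arity of a first-order relation used as a value. For $(k,r)\ne(1,1)$, the well-founded semantics captures time $\exp_k(O(n^r))$ on databases with $n$ constants. Monadic second-order programs obey a different law: they express exactly the generic queries decidable in time bounded by the number of non-isomorphic $q$-colourings of the input, for some fixed $q$. The stable model semantics captures (co-)nondeterministic time $\exp_k(O(n^r))$ without exception, so the two semantics are unconditionally separated on the monadic fragment. We also remove negation. Without any ordering, positive $(k+1)$-order programs capture exactly the homomorphism-closed queries in $k$-EXPTIME. For such queries, removing negation preserves the width from order three onwards, whereas at order two it can force an unbounded increase.

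## 1 Introduction

Jones (2001) showed that each additional order in a read-only functional language buys one exponential of running time. Charalambidis et al. (2019) obtained the analogue for positive Higher-Order Datalog on ordered databases.

More recently, Charalambidis et al. (2025) showed that negation can replace the ordering assumption. Under the semantics of Bogaerts et al. (2024), $(k+1)$-Order Datalog$^\neg$ captures $k$-EXPTIME with well-founded models, and $k$-NEXPTIME or its complement with stable models. Charalambidis et al. (2026) proved corresponding results for linear programs and space. These simulations keep a guessed order in a binary predicate variable, check it using negation, and let the arity of the variables grow with the running time.

In this paper we determine what remains when the arity is fixed or negation is withdrawn. Let $\mathrm{col}_q(D)$ be the number of colourings of the constants of a database $D$ with $q$ colours, counted up to automorphisms of $D$. Let $\mathsf{COL}$ be the class of generic queries decidable in time $O(\mathrm{col}_q(D))$ for some fixed $q$. Table 1 collects our results.

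**Table 1.** Programs of order $k+1$ and width $r$, on unordered databases of maximum arity $a$.

| Programs and semantics | $k=r=1$ | All other $k,r\ge1$ |
|---|---|---|
| With negation, well-founded | $\mathsf{COL}$ | $\mathsf{TIME}(\exp_k(O(n^r)))$ |
| With negation, stable (brave) | $\mathsf{NTIME}(2^{O(n)})$ | $\mathsf{NTIME}(\exp_k(O(n^r)))$ |
| With negation, stable (cautious) | $\mathsf{coNTIME}(2^{O(n)})$ | $\mathsf{coNTIME}(\exp_k(O(n^r)))$ |
| Positive, least model | not determined | homomorphism-closed queries in $\mathsf{TIME}(\exp_k(O(n^r)))$, if $k\ge2$ or $r\ge\max(2,a)$ |

Our contributions are the following.

- We characterize every order and width in the presence of negation. Taking the union over $r$ in the first three rows recovers the capturing theorems of Charalambidis et al. (2025). As in their paper, stratified programs without existential predicate variables suffice, with choice rules added for stable models.
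- The hardest case is $k=r=1$, where no variable can hold an order. Its time bound ranges from polynomial to exponential, according to the symmetry of the input. We show that programs can use all of this time, and that they can be evaluated within it even though the symmetries are not given. Both proofs use a theorem of Seress (1997) that depends on the classification of finite simple groups.
- We remove ordering and negation simultaneously. At each order $k+1\ge2$, positive programs lose only the queries that are not closed under homomorphisms. For homomorphism-closed queries, negation can save width at order two, but at no higher order.

**Earlier work.** Higher-order fixed-point logic captures the exponential time classes (Freire and Martins 2011). The connection between second-order arity and the exponent is classical on ordered structures (Immerman 1999), and our Theorems 2 and 8 use those classical methods. Ferrarotti et al. (2018) showed that recursion on sets can count without an order. Measuring complexity by a number of indistinguishability classes is an idea of Abiteboul and Vianu (1995), who apply it to relational machines. Our bound concerns isomorphism classes and ordinary Turing machines. To remove negation we adapt an idea of Bourgaux et al. (2021), who capture the decidable homomorphism-closed queries with existential rules. First-order Datalog, in contrast, misses some homomorphism-closed queries of fixed-point logic (Dawar and Kreutzer 2008).

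Section 2 fixes the setting. Sections 3 and 4 treat the two semantics, Section 5 treats positive programs, and Section 6 concludes. The appendices contain the group theory and the evaluation algorithms.

## 2 Order and Width: Preliminaries

We use the language of Charalambidis et al. (2025). A type is $\iota$, of order 0, or a predicate type $\rho_1\to\cdots\to\rho_m\to o$. The order of the latter is one more than the largest order of its *argument types* $\rho_i$, and $o$ has order 1. In a program of order $k+1$, variables have order at most $k$ and predicate constants have order at most $k+1$. Programs contain no individual constants. Appendix B recalls the semantics.

**Definition 1.** For a program $\mathsf P$, let $\Theta(\mathsf P)$ be the least set of types that is closed under argument types and contains $\iota$, $\iota\to o$, the types of the variables of $\mathsf P$, and the argument types of its predicate constants. The program has *width $r$* if every first-order type in $\Theta(\mathsf P)$ has arity at most $r$. Programs of width 1 are *monadic*.

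Width does not restrict how many arguments an input predicate or a defined predicate may take.

A database $D$ is a finite structure over a fixed first-order schema, with universe $\Omega$ of size $n\ge1$. We allow constants that occur in no fact, since a query can ignore them. Machines receive $D$ as a list of truth tables. Queries are *generic*, that is, they commute with isomorphisms. Their complexity is that of deciding whether a given tuple is an answer. We put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

**Definition 2.** $\mathrm{col}_q(D)$ is the number of orbits of $\mathrm{Aut}(D)$ on maps $\Omega\to\{1,\dots,q\}$. A query belongs to $\mathsf{COL}$ if, for some $q$, a deterministic Turing machine decides it in time $O(\mathrm{col}_q(D))$.

Thus $\mathrm{col}_{2^s}(D)$ counts the orbits on $s$-tuples of subsets of $\Omega$. For $q\ge2$ we have
$$n<\mathrm{col}_q(D)\le q^n,\qquad \mathrm{col}_q(D)^c\le \mathrm{col}_{q^c}(D). \tag{1}$$
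The last inequality holds because the orbit of a tuple of colourings determines the orbits of its entries. Hence any bound polynomial in $n$ and $\mathrm{col}_q(D)$ gives membership in $\mathsf{COL}$.

**Example 1.** If $D$ has no nontrivial automorphism, then $\mathrm{col}_q(D)=q^n$. If every permutation is an automorphism, then $\mathrm{col}_q(D)=\binom{n+q-1}{q-1}$. For $m$ disjoint cliques of size $b$, it is $\binom{m+\beta-1}{m}$, where $\beta=\binom{b+q-1}{q-1}$.

When constructing programs we consider only Boolean queries. For a general query, add unary input relations $U_j$ and ask whether some answer lies in $\prod_j U_j$. In the resulting program, pass the answer tuple $\bar A$ to every defined predicate and replace $U_j(X)$ by $X\approx A_j$. We also give all input relations a common arity, by adding dummy arguments and applying the query to the projections. Both reductions preserve our complexity classes and closure under homomorphisms.

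**Fixed-point formulas.** Let $\Theta$ be a finite set of types that contains $\iota$ and $\iota\to o$ and is closed under argument types. The structure $D^\Theta$ has one sort for each $\rho\in\Theta$, consisting of all two-valued objects of type $\rho$. Its relations are those of $D$, together with application. A *formula* is a formula of first-order logic with inflationary fixed points over $D^\Theta$. We use three classical facts about finite structures.

- **(L1)** Every formula is equivalent to a first-order formula over the least fixed point of a single first-order formula that is positive in its relation variable (Gurevich and Shelah 1986; Immerman 1986).
- **(L2)** Formulas can be evaluated in time polynomial in the size of the structure. On ordered structures they define all polynomial-time queries (Immerman 1986; Vardi 1982).
- **(L3)** Existential second-order logic defines exactly the isomorphism-closed properties in NP (Fagin 1974).

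## 3 Bounded Width under the Well-founded Semantics

We first construct programs for the queries in each class. The converse bounds are stated at the end of the section and proved in Appendix B.

### 3.1 From formulas to programs

Every first-order definable relation on $D^\Theta$ has a nonrecursive stratified definition. By (L1), it remains to define the least fixed point of a first-order formula $\varphi(S,\bar x)$ in negation normal form in which $S$ is positive.

Introduce a predicate for each subformula, and identify $S$ with the predicate for $\varphi$. Literals, conjunctions, disjunctions and existential quantifiers translate directly, without negating any of these predicates. For $\forall x\,\psi(\bar y,x)$ with $x$ of type $\iota$, use:

```
forall(Ȳ) ← full(U), all(Ȳ,U).
all(Ȳ,U)  ← empty(U).
all(Ȳ,U)  ← insert(V,X,U), ψ(Ȳ,X), all(Ȳ,V).
```

Here `insert(V,X,U)` says that $U=V\cup\{X\}$. For a quantifier of predicate type, use:

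```
forall(Ȳ)  ← empty(L), full(U), all(Ȳ,L,U).
all(Ȳ,L,U) ← equal(L,U), ψ(Ȳ,L).
all(Ȳ,L,U) ← split(L,U,L',U'), all(Ȳ,L',U), all(Ȳ,L,U').
```

Here `split` says that $L'=L\cup\{\bar z\}$ and $U'=U\setminus\{\bar z\}$ for some $\bar z\in U\setminus L$. For $L\subseteq U$, induction on $|U\setminus L|$ shows that `all` asserts $\psi$ of every relation between $L$ and $U$. The auxiliary tests are first-order definable and belong to lower strata.

All arguments in this program are variables. It is therefore an ordinary stratified Datalog program over $D^\Theta$, and it computes the required fixed point.

The transformation of Charalambidis et al. (2025, Section 5) removes existential predicate variables. It preserves stratification, and it preserves the query under the well-founded, brave and cautious semantics. It only introduces variables with types in $\Theta$. We obtain:

**Lemma 1.** Every query defined by a formula over $D^\Theta$ is defined by a stratified program $\mathsf P$ without existential predicate variables such that $\Theta(\mathsf P)\subseteq\Theta$.

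### 3.2 Programs that can guess an order

Let $(k,r)\ne(1,1)$, and consider a query decidable in time $\exp_k(cn^r)$. Let $\rho_1$ be the type of $r$-ary relations on individuals, let $\rho_2$ be the type of $c$-ary relations on $\rho_1$, and put $\rho_{j+1}=\rho_j\to o$ for $j\ge2$. If $\rho_k\in\Theta$, the running time is polynomial in $|D^\Theta|$.

A linear order on $\Omega$ can be stored in a variable of type $\iota\to\iota\to o$ when $r\ge2$. When $k\ge2$, we can use the type $(\iota\to o)\to\iota\to\iota\to o$ and ignore the first argument. The order on $\Omega$ induces a first-order definable lexicographic order on every sort. Applying (L2), quantifying the order existentially and using Lemma 1, we obtain:

**Theorem 2.** If $(k,r)\ne(1,1)$, every query in $\mathsf{TIME}(\exp_k(O(n^r)))$ is defined by a stratified program of order $k+1$ and width $r$ without existential predicate variables.

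### 3.3 Monadic second-order programs

Now let $\Theta=\{\iota,\iota\to o\}$, and let $t\ge3$ be the common arity of the input relations. We will order the *orbits* of tuples of sets and use them as the time steps and tape cells of a machine. We treat points as singletons.

**Numbers and strings.** A number at most $n$ is represented by any set of that size. Sizes are compared by an induction that removes one point from each set. Strings of polynomial length are relations on numbers. By (L2), every polynomial-time function of definable strings is definable. So is the lexicographic minimum of a definable family of strings indexed by a fixed number of sets.

**Trees.** A *tree* on $\Omega$ consists of a label for each point and a family of nonempty subsets, called *nodes*. The family contains $\Omega$ and all singletons, and any two nodes are nested or disjoint. The children of a node are the maximal nodes properly contained in it. Isomorphisms preserve nodes and labels. We write $T[\bar X]$ for $T$ with each label extended by the point's memberships in the sets $\bar X$.

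The *code* of a singleton is its label. The code of any other node is the bracketed, sorted list of the codes of its children. The code of the root, $\mathrm{code}(T)$, determines $T$ up to isomorphism and is computable in polynomial time.

The code of a definable tree is definable, as in Immerman and Lander (1990). Given the codes of the children of $u$, form the sorted list containing, for each $x\in u$, the code of the child that contains $x$. This list is definable by counting points. Each child $c$ contributes $|c|$ entries, so the code of $u$ is a polynomial-time function of the list.

Call $T$ *sound* for a structure $B$ on $\Omega$ if $\mathrm{Aut}(T)\le\mathrm{Aut}(B)$. Equivalently, tuples $\bar z$ with the same $\mathrm{code}(T[\bar z])$ belong to the same relations of $B$. This condition is definable.

From $\mathrm{code}(T)$ we can read off a tree $T^*\cong T$ on $\{1,\dots,n\}$. For each relation $R$ of $B$, put
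$$R^*=\{\bar a:\mathrm{code}(T^*[\bar a])=\mathrm{code}(T[\bar z])\text{ for some }\bar z\in R\}.$$
Call the resulting structure $\mathrm{copy}(B,T)$. It depends only on the isomorphism type of the pair $(B,T)$. If $T$ is sound, every isomorphism $T\to T^*$ maps $B$ onto it.

**Trees from orbits.** Let $W$ be a permutation group on $\Omega$. For distinct $x,y$ in one orbit, put
$$K(x,y)=\{z:\ (x,z)\text{ and }(y',z)\text{ lie in different }W\text{-orbits for all }y'\in W_x\,y\}.$$
Let $\mathrm{tree}(W)$ consist of $\Omega$, the singletons and these sets, with a different label for each orbit of points. It need not be a tree. However, it is $W$-invariant, and its nodes are determined by the orbits of $W$ on pairs. Appendix A proves the following tool.

**Proposition 3.** For every $t\ge3$ there is an $e$ with the following property. Every finite structure $B$ with relations of arity at most $t$ has an $e$-tuple $\bar\chi$ of subsets such that, for $W=\mathrm{Aut}(B,\bar\chi)$, $\mathrm{tree}(W)$ is a tree with automorphism group $W$.

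**Inserting one tuple at a time.** We use dynamic programming over subsets, in the spirit of Luks (1999). A *state* is a tuple $\bar p=(L_1,E_1,\dots,L_t,E_t)$ of sets. It describes
$$I(\bar p)=\bigcup_{j=1}^t E_1\times\cdots\times E_{j-1}\times L_j\times\Omega^{t-j}.$$
Let $B_{\bar p}$ be the structure on $\Omega$ consisting of the sets $\bar p$ and the relations of $D$ intersected with $I(\bar p)$. A state $\bar p'$ is a *predecessor* of $\bar p$ if $I(\bar p)$ is obtained from $I(\bar p')$ by adding one new tuple $\bar z$.

For any linear order on $\Omega$, list $\Omega^t$ lexicographically as $\bar z_1,\dots,\bar z_M$. There are states with
$$I(\bar p_i)=\{\bar z_1,\dots,\bar z_i\}\qquad(0\le i\le M). \tag{2}$$
For $i<M$, let $E_j$ contain just the $j$-th entry of $\bar z_{i+1}$, and let $L_j$ contain the smaller points. Put $\bar p_M=(\Omega,\emptyset,\dots,\emptyset)$.

By induction on $|I(\bar p)|$, we define two families $\mathcal U(\bar p)$ and $\mathcal T(\bar p)$ of trees that are sound for $B_{\bar p}$.

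1. If $I(\bar p)=\emptyset$, then $\mathcal U(\bar p)$ contains only the tree whose nodes are $\Omega$ and the singletons, labelled by membership in $\bar p$. Otherwise it contains all $T[\bar p,\bar z]$, where $\bar p'$ is a predecessor, $\bar z$ is the added tuple, and $T\in\mathcal T(\bar p')$. These trees are sound, since the input relations have changed only at $\bar z$.
2. If $\mathcal U(\bar p)$ is empty, so is $\mathcal T(\bar p)$. Otherwise, for a tuple $\bar X$ of sets, put
$$\mathrm{can}(\bar p,\bar X)=\min_{U\in\mathcal U(\bar p)}\mathrm{copy}\big((B_{\bar p},\bar X),\,U[\bar X]\big).$$
3. For every $e$-tuple $\bar\chi$, form $\mathrm{tree}(\mathrm{Aut}(B_{\bar p},\bar\chi))$, labelling $x$ by the number of points $x'$ with $\mathrm{can}(\bar p,\bar\chi x')<\mathrm{can}(\bar p,\bar\chi x)$. Let $\mathcal T(\bar p)$ consist of those results that are trees and are sound for $B_{\bar p}$.

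The construction at $\bar p$ reads only $B_{\bar p}$ and, by induction, commutes with isomorphisms. Moreover, $\mathrm{can}(\bar p,\bar X)$ is a copy of $(B_{\bar p},\bar X)$. Therefore two tuples have the same value of $\mathrm{can}$ exactly when they lie in one orbit of $\mathrm{Aut}(B_{\bar p})$. In particular, the values $\mathrm{can}(\bar p,\bar\chi xy)$ supply the orbits on pairs needed in step 3.

The whole construction is one inflationary induction. It stores the nodes and labels of the trees in relations indexed by $(\bar p,\bar\chi)$, and it treats a state once all its predecessors have been treated. Step 3 keeps the arity of these relations fixed, because it discards the parameters of the predecessor.

By Proposition 3, $\mathcal T(\bar p)$ is nonempty whenever $\mathcal U(\bar p)$ is. Hence both are nonempty along the chain (2). The state $\bar p_M$ does not depend on the chosen order, and it gives:

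**Lemma 4.** For each fixed $s$, formulas over individuals and sets define:

- (a) a copy of $D$ on $\{1,\dots,n\}$;
- (b) a linear preorder on $s$-tuples of sets whose classes are the orbits of $\mathrm{Aut}(D)$;
- (c) the nonempty set of $e$-tuples $\bar\chi$ for which $\mathrm{tree}(\mathrm{Aut}(D,\bar\chi))$ is a sound tree for $D$.

Suppose a machine decides a query in time $O(\mathrm{col}_q(D))$, and choose $s\ge1$ with $2^s\ge q$. The copy in (a), followed by the classes in (b), is a definable ordered structure with at least $\mathrm{col}_q(D)$ elements. Running the machine on the copy takes time polynomial in the size of this structure. By (L2) and Lemma 1:

**Theorem 5.** Every query in $\mathsf{COL}$ is defined by a stratified monadic second-order program without existential predicate variables.

### 3.4 The matching upper bounds

Direct evaluation of a monadic program takes exponential time even when $\mathrm{col}_q(D)$ is polynomial. Appendix B gives an algorithm that discovers enough symmetry to avoid this cost.

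**Theorem 6.** Under the well-founded semantics, every program of order $k+1$ and width $r$ defines a query in $\mathsf{TIME}(\exp_k(O(n^r)))$. If $k=r=1$, the query belongs to $\mathsf{COL}$.

**Corollary 7.** Under the well-founded semantics, programs of order $k+1$ and width $r$ capture $\mathsf{COL}$ if $k=r=1$, and $\mathsf{TIME}(\exp_k(O(n^r)))$ for all other $k,r\ge1$. The same holds for stratified programs without existential predicate variables.

## 4 Bounded Width under the Stable Model Semantics

Consider a query in $\mathsf{NTIME}(\exp_k(cn^r))$, and let $\Theta$ be generated by $\iota\to o$ and the type $\rho_k$ of Section 3.2. The query is an NP property of $D^\Theta$. By (L3) it has a definition $\exists\bar S\,\varphi$ with $\varphi$ first-order. For each $S$ in $\bar S$, take the choice rules

```
s(X̄)  ← not s'(X̄).
s'(X̄) ← not s(X̄).
```

Add a stratified definition of $\varphi$ as the output predicate. All arguments are variables, so this is an ordinary program over $D^\Theta$, with exactly one stable model for each choice of $\bar S$. Brave reasoning therefore defines the query. Negating the output and reasoning cautiously defines its complement. Existential predicate variables are removed as before.

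This also works for $k=r=1$, because the guessed relations are predicate constants and do not affect the width. The converse bounds are in Appendix B.

**Theorem 8.** For all $k,r\ge1$, programs of order $k+1$ and width $r$ capture $\mathsf{NTIME}(\exp_k(O(n^r)))$ under brave reasoning and $\mathsf{coNTIME}(\exp_k(O(n^r)))$ under cautious reasoning. Stratified programs with choice rules and without existential predicate variables suffice.

**Corollary 9.** At every order $k+1\ge2$, the width hierarchy is strict under the well-founded semantics. Monadic second-order programs are strictly less expressive under that semantics than under brave or cautious reasoning.

*Proof.* Consider queries that depend only on $n$. The usual diagonalization, with $n$ encoding a machine, gives a set of numbers decidable in time $\exp_k(O(n^{r+1}))$ but not in time $\exp_k(O(n^r))$. This proves the first claim.

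It also gives a set decidable in time $2^{O(n)}$ but not in time polynomial in $n$. The corresponding query is outside $\mathsf{COL}$, as the fully symmetric databases of Example 1 show. Thus $\mathsf{COL}\subsetneq\mathsf{TIME}(2^{O(n)})$, and Theorem 8 proves the second claim. ∎

## 5 Removing Negation

A *positive* program contains neither `not` nor existential predicate variables. In particular, it cannot test inequality. This is the language of Charalambidis et al. (2019), and we use their semantics: predicate types range over monotone relations, and a program denotes its least model. A query $\mathcal Q$ is *homomorphism-closed* if $\bar a\in\mathcal Q(D)$ implies $h(\bar a)\in\mathcal Q(D')$ for every homomorphism $h:D\to D'$.

Let $a$ be the common arity of the input relations, and assume that $k\ge2$ or $r\ge\max(2,a)$. We may then pass binary and $a$-ary relations as arguments. For $k\ge2$ we do so with a dummy first argument of type $\iota\to o$, which we leave implicit. The predicate `none` has no rules, and `add(R,X̄)` denotes $R\cup\{\bar X\}$:

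```
add(R,X̄,Ȳ) ← R(Ȳ).
add(R,X̄,Ȳ) ← X̄≈Ȳ.
```

Fix a Boolean query $\mathcal Q$ in $\mathsf{TIME}(\exp_k(O(n^r)))$.

### 5.1 Simulation on a list

A *list* is a triple $(F,L,S)$ giving the first element, the last element and the successor relation of a sequence of $m\ge1$ distinct constants. All predicates of this subsection carry such a triple as hidden parameters. The lexicographic predicates `first`, `last` and `next` on tuples of list elements have positive definitions.

Let $\Gamma$ be the set of subsets of the schema. A structure on the list is described by relations $\bar C=(C_\gamma)_{\gamma\in\Gamma}$, where $C_\gamma$ contains the $a$-tuples that belong to exactly the relations in $\gamma$.

**Representing numbers.** We adapt the counters of Jones (2001) and Charalambidis et al. (2019) to width $r$. Fix a constant $c$. A number of level 0 is an index in $\{1,\dots,c\}$ together with an $r$-tuple of list elements. The index is kept in predicate names, with rules repeated for each value.

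A number $N$ of level $j+1$ is a pair $(N_0,N_1)$ of predicates on numbers of level $j$. For every representation $P$ of a position, $N_b(P)$ holds exactly when the bit at that position is $b$. At level 1, each $N_b$ is thus a family of $c$ relations of arity $r$. Level $j$ represents the numbers below $\exp_j(cm^r)$.

We need the largest number `max`, the predecessor `P−1`, and the tests `zero` and `pos` (nonzero). At level 0 they are expressed by `first`, `last` and `next`, using fresh individual variables. At the next level, `max` is the pair of the empty and the full predicate, and `N−1` is the pair of partial applications `(dec₀(N),dec₁(N))`. For $b\in\{0,1\}$ we use:

```
low(N,P)   ← zero(P).
low(N,P)   ← pos(P), N₀(P−1), low(N,P−1).
some(N,P)  ← pos(P), N₁(P−1).
some(N,P)  ← pos(P), some(N,P−1).
dec_b(N,P) ← low(N,P), N_{1−b}(P).
dec_b(N,P) ← some(N,P), N_b(P).
zero(N)    ← N₀(max), low(N,max).
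pos(N)     ← N₁(max).
pos(N)     ← some(N,max).
```

By induction on $P$, `low` says that all bits below $P$ are 0, and `some` says that one of them is 1. So the tests are correct, and the predecessor is correct on nonzero numbers.

**Simulating the machine.** Take a one-tape machine that decides $\mathcal Q$ from the word in $\Gamma^{m^a}$ describing the structure. Its head starts on a blank just before the word. Choose $c$ so that $\exp_k(cm^r)$ exceeds twice its running time for all $m$.

Write the state into the scanned cell, and shift the configuration at time $T$ by $T$ cells to the right. Then negative positions are blank, and each cell is a function $\delta$ of the three cells at positions $P-2,P-1,P$ in the preceding configuration. Below, $T$ and $P$ have level $k$, $\bar C$ is a further hidden parameter, and $i\in\{0,1\}$.

```
at(P,X̄) ← zero(P), first(X̄).
at(P,X̄) ← pos(P), next(Ȳ,X̄), at(P−1,Ȳ).
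past(P) ← pos(P), last(X̄), at(P−1,X̄).
past(P) ← pos(P), past(P−1).

cell[0,start](T,P) ← zero(T), zero(P).
cell[0,γ](T,P)     ← zero(T), pos(P), at(P−1,X̄), C_γ(X̄).
cell[0,□](T,P)     ← zero(T), pos(P), past(P−1).
cell[i+1,□](T,P)   ← zero(P).
cell[i+1,α](T,P)   ← pos(P), cell[i,α](T,P−1).
cell[0,δ(α,β,η)](T,P) ← pos(T), cell[2,α](T−1,P),
                        cell[1,β](T−1,P), cell[0,η](T−1,P).

search(T,P) ← cell[0,α](T,P).          % α accepting
search(T,P) ← pos(T), search(T−1,P).
search(T,P) ← pos(P), search(T,P−1).
accept      ← search(max,max).
```

Induction on the represented numbers shows that `cell[i,α](T,P)` holds exactly when position $P-i$ contains $\alpha$ at time $T$. Therefore:

**Lemma 10.** These positive rules have order $k+1$ and width $r$. If $(F,L,S)$ is a list and $\bar C$ describes a structure on it, then `accept` holds exactly when that structure satisfies $\mathcal Q$.

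### 5.2 Building a list without inequality

A positive program cannot check that a constant is new or that a fact is absent. Following Bourgaux et al. (2021), we demand success under every possible answer to these questions. Each chosen constant is both appended to the list and, in separate branches, identified with each existing element. The relation $H$ records the identifications.

```
out ← build(X,X,none,add(none,X,X)).
build(F,L,S,H) ← first(Ȳ), fill(none,…,none,Ȳ).
build(F,L,S,H) ← merge(F,L,S,H,X,F), build(F,X,add(S,L,X),add(H,X,X)).
merge(F,L,S,H,X,Y) ← build(F,L,S,add(H,X,Y)), Y≈L.
merge(F,L,S,H,X,Y) ← build(F,L,S,add(H,X,Y)), S(Y,Z), merge(F,L,S,H,X,Z).
```

The remaining predicates carry $F,L,S,H$ as hidden parameters. We write `C̄+(γ,Ȳ)` for $\bar C$ with $C_\gamma$ replaced by `add(C_γ,Ȳ)`. The conjunctions range over $\Gamma$, and the last rule is included for every $\gamma$ and every input relation $\mathtt{rel}\notin\gamma$.

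```
fill(C̄,Ȳ) ← next(Ȳ,Z̄), ⋀_γ fill(C̄+(γ,Ȳ),Z̄).
fill(C̄,Ȳ) ← last(Ȳ), ⋀_γ test(C̄+(γ,Ȳ)).
test(C̄)   ← accept(C̄).
test(C̄)   ← rel(X̄), H(X₁,Y₁), …, H(X_a,Y_a), C_γ(Ȳ).
```

On a list, the first rule for `build` thus asserts:

> $(\ast)$ Every structure on the list either satisfies $\mathcal Q$ or omits the $H$-image of some fact of $D$.

**Theorem 11.** Let $k\ge2$ or $r\ge\max(2,a)$. On unordered databases of maximum arity $a$, positive programs of order $k+1$ and width $r$ capture exactly the homomorphism-closed queries in $\mathsf{TIME}(\exp_k(O(n^r)))$. Consequently, for every $k\ge1$, positive $(k+1)$-order programs capture exactly the homomorphism-closed queries in $k$-EXPTIME.

*Proof.* Let $\mathcal Q$ be homomorphism-closed, and first suppose that $D$ satisfies it. We claim that `build(F,L,S,H)` holds whenever $(F,L,S)$ is a list and $H$ is the graph of a map into the list whose domain $U$ contains the list. We use downward induction on $|U|$. If $U=\Omega$, then $H$ is a homomorphism into every structure that omits no image of a fact, so $(\ast)$ holds. Otherwise apply the second rule with some $X\notin U$. Every required call to `build` has the same form, with domain $U\cup\{X\}$. The claim follows, and so `out` holds.

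Conversely, suppose that `out` holds. Call $(F,L,S,H)$ *faithful* if $(F,L,S)$ is a list and $H$ is the identity on it. Then `build` holds of a faithful tuple. Fix the meanings of the auxiliary predicates, and take such a tuple derived at the earliest stage of the induction for `build` and `merge`.

Suppose it was derived by the second rule. If $X$ is outside the list, the last atom of that rule has a faithful tuple derived earlier. If $X$ is in the list, then `merge` reaches $Y=X$ and requires the same tuple at an earlier stage. Both are impossible, so $(\ast)$ holds. The substructure of $D$ induced by the list omits no image of a fact. It therefore satisfies $\mathcal Q$, and so does $D$.

It remains to bound an arbitrary positive program. It has at most $\exp_k(O(n^r))$ ground atoms (Appendix B.1), and bottom-up evaluation takes time polynomial in this bound.

For closure under a homomorphism $h:D\to D'$, relate $x$ to $h(x)$ at type $\iota$, and relate truth values by implication. Relate two functions if they send related arguments to related results. Induction on expressions shows that related interpretations and assignments give related values. Induction on stages then relates each bottom-up stage on $D$ to the least model on $D'$, mapping existential individual variables by $h$. For the output predicate, this is the required closure. ∎

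At order two, some assumption connecting width and input arity is necessary.

**Theorem 12.** For every $r$ there is a homomorphism-closed polynomial-time query, over a schema depending on $r$, that is defined by a stratified monadic second-order program but by no positive second-order program of width $r$.

*Proof.* Göös et al. (2019) prove the following for some $\varepsilon>0$ and all large $N$. Monotone circuits that decide unsatisfiability of a set of equations $x+y+z=b$ over $\mathbb F_2$ in $N$ unknowns, given by its characteristic vector, have size at least $2^{N^\varepsilon}$.

Choose $j>r/\varepsilon$. Let the unknowns be the $j$-tuples of constants, and give the equations by two $3j$-ary relations. Solutions pull back along homomorphisms, so unsatisfiability is homomorphism-closed. It is decidable in polynomial time, so Theorem 5 applies to it.

On the other hand, a positive second-order program of width $r$ has monotone circuits of size $2^{O(n^r)}$. Unroll its $2^{O(n^r)}$ bottom-up stages, with a gate for each expression, assignment and tuple of remaining arguments. Since predicates are monotone, an application to a relational argument is computed by
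$$(E_1E_2)(\bar d)=\bigvee_R\Big(E_1(R,\bar d)\wedge\bigwedge_{\bar z\in R}E_2(\bar z)\Big),$$
where $R$ ranges over the at most $2^{n^r}$ relations of the type of $E_2$. As $j\varepsilon>r$, these circuits are too small for the query. ∎

## 6 Conclusions and Future Work

Order determines the height of the exponential tower, and width determines the exponent at its top. With negation, the only exception is the monadic second-order fragment under the well-founded semantics, whose time bound is the number of non-isomorphic colourings of the input. When width is unrestricted, negation is needed only for queries that are not homomorphism-closed.

We have not characterized positive second-order programs of width below $\max(2,a)$. Theorem 12 shows that their power involves monotone circuit complexity. It would also be useful to prove Corollary 7 without the classification of finite simple groups.

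## Appendix A: Proof of Proposition 3

Colouring a tree of blocks and studying linked alternating actions are techniques from work on Pyber's conjecture (Burness and Seress 2015; Duyan et al. 2018). We give the full argument needed here. Put $G=\mathrm{Aut}(B)$ and $d=\max(64,t+7)$.

A group $J$ acts on $C$ as a *giant* if it induces $\mathrm{Alt}(C)$ or $\mathrm{Sym}(C)$. A *link* between two $J$-sets is an equivariant bijection. The $J$-sets $C_1,\dots,C_s$ are *independent* if the group induced on their disjoint union contains $\prod_i\mathrm{Alt}(C_i)$. We use the following facts.

- **(G1)** A primitive group of degree greater than 32 that is not a giant has a subset with trivial setwise stabilizer (Seress 1997, sharpening Cameron et al. 1984).
- **(G2)** Suppose $J$ acts as a giant on each of $C_1,\dots,C_s$, all of size at least 7. Then these sets are independent if and only if no two are linked. There is at most one link between any two of them.
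- **(G3)** If $C_1,\dots,C_s$ are independent under $J$ and $a\in C_1$, then $C_1\setminus\{a\},C_2,\dots,C_s$ are independent under $J_a$.

Fact (G3) is immediate. For (G2), the commutator subgroup of $J$ induces a subdirect product of the simple groups $\mathrm{Alt}(C_i)$. By Scott's lemma (Scott 1980), either this is the full product, or its projection to some pair is the graph of an isomorphism. Such an isomorphism is induced by a unique bijection. That bijection is $J$-equivariant because the commutator subgroup is normal. Links are unique because a giant has trivial centralizer.

### A.1 Shrinking the group

We maintain a subgroup $H\le G$ and an $H$-invariant unlabelled tree $\mathcal F$ on $\Omega$. Initially $H=G$, and $\mathcal F$ contains only $\Omega$ and the singletons. Write $\mathrm{ch}(u)$ for the set of children of $u$, and $H_u$ for its setwise stabilizer. A node is *frozen* if $H_u$ fixes each of its children.

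As long as possible, apply one of these moves to an $H$-orbit $O$ of unfrozen nodes.

- **(M1)** If $H_u$ is intransitive or imprimitive on $\mathrm{ch}(u)$ for $u\in O$, take an invariant partition of $\mathrm{ch}(u)$ having a part that is neither a singleton nor everything. Add the unions of its parts, and their $H$-translates, to $\mathcal F$.
- **(M2)** Suppose the children of the nodes in $O$ have a $d$-colouring whose stabilizer in $H$ freezes all of $O$. Replace $H$ by this stabilizer.
- **(M3)** Suppose each $u\in O$ has $m\ge d$ children of a common size $b\ge m^2$. Number the children of each $u$ from 1 to $m$, and replace $H$ by the stabilizer of the numbering.

A frozen node stays frozen and keeps its children. Each move adds or freezes a node, so the process ends. Moreover, each node receives a colour or a number at most once.

At the end, let $u$ be unfrozen, with $m$ children. Since (M1) does not apply, $H_u$ is primitive on them. Since (M2) does not apply, $m\ge d$ and, by (G1), the action is a giant. Since (M3) does not apply, each child has size less than $m^2$.

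**Lemma A.1.** There is a colouring $\chi$ of $\Omega$ with $14d^2$ colours whose stabilizer in $G$ is contained in the final group $H$.

*Proof.* We first encode the colours used in (M2), taking them in $\mathbb Z_d$ and giving all other nodes colour 0. Let $Z=\mathbb Z_d\times\mathbb Z_d\times\mathbb Z_7$. Define $f(x,y,z)=x$ if $z\in\{0,1,3\}$, and $f(x,y,z)=y$ otherwise. We have $\{0,1,3\}+\{2,4,5,6\}=\mathbb Z_7$. Hence every element of $Z$ is a sum of two elements with any two prescribed $f$-values.

Assign elements of $Z$ to the nodes from the root downwards. Require that the $f$-value of each node be its colour, and that the children sum to their parent. This is possible because every inner node has at least two children. The singletons give a map $w:\Omega\to Z$ such that each node $u$ has colour $f(\sum_{x\in u}w(x))$.

Next let $\mathcal N$ be the set of nodes to which (M3) was applied. We construct $Y\subseteq\Omega$ such that $|Y\cap c|$ increases strictly with the number of $c$ among the children of each $u\in\mathcal N$. Assign integer quotas from the top down, as follows.

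- A maximal member $u$ of $\mathcal N$ receives $\lfloor|u|/2\rfloor$.
- If $u\in\mathcal N$ has quota $y$ and $m$ children, give them consecutive increasing integers with sum in $(y-m,y]$. Add 1 to as many of the largest as needed to reach $y$.
- Each such child is partitioned into the maximal members of $\mathcal N$ it contains and a remainder. Divide its quota among these parts in proportion to size, rounding up or down so as to preserve the sum.

Call quota divided by size the *density*. Suppose $u\in\mathcal N$ has $m$ children of size $b$. Rounding at $u$ changes the density by at most $1/|u|\le b^{-1/2}$, and passing to a child changes it by at most $m/b\le b^{-1/2}$. Along nested members of $\mathcal N$, all values of $b$ are at least $64^2$, and consecutive values differ by a factor of at least 64. So the densities of these nodes and their children differ from $1/2$ by at most
$$\tfrac2{64}\big(1+\tfrac18+\tfrac1{64}+\cdots\big)<\tfrac12.$$
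All quotas are therefore feasible. Obtain $Y$ by filling each remainder to its quota.

Let $\chi=(w,Y)$, and let $g\in G$ preserve $\chi$. If $g$ belongs to the current $H$ before a move, it permutes $O$ and the children of its nodes. It preserves their colours because it preserves $w$, and their numbers because it preserves $Y$. So $g$ belongs to $H$ after the move, and the lemma follows by induction. ∎

From now on, $H$ and $\mathcal F$ are final.

**Lemma A.2.** Let $v$ be unfrozen, with $l$ children. Suppose $H_v\le K\le H$ and $|K:H_v|\ge\sqrt l$. Then there is no $H_v$-equivariant injection of $\mathrm{ch}(v)$ into a $K$-set of size at most $l+1$.

*Proof.* Suppose $\beta:\mathrm{ch}(v)\to C$ is one. Put $E=Kv$. Its $H$-translates partition $Hv$, and its setwise stabilizer is $K$. For $u=gv$ with $g\in K$, the injection $\beta_u=g\beta g^{-1}:\mathrm{ch}(u)\to C$ is well defined.

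Let $s=\lceil\log_2(l+1)\rceil$. As $l\ge64$, we have $s\le\sqrt l\le|E|$. Choose distinct $u_1,\dots,u_s\in E$ and subsets $Z_1,\dots,Z_s$ that separate the points of $C$. Colour the children of the nodes in $E$ with two bits. Set the first bit on exactly $i$ children of $u_i$, set the second on $\beta_{u_i}^{-1}(Z_i)$, and clear all other bits. Transport this colouring to each translate of $E$ by an element of $H$.

An element of $H$ that preserves the colouring and fixes some $u\in E$ belongs to $K$. By the first bit, it fixes every $u_i$. It therefore preserves the image of $\beta_{u_i}$ and fixes the point outside that image, if there is one. By the second bit, it preserves $Z_i$. So it fixes $C$ pointwise, and hence fixes every child of $u$. The same holds on every translate. Thus (M2) applies to $Hv$, a contradiction. ∎

### A.2 The structure of the final group

We organize the unfrozen actions into an abstract rooted tree $S$ on which $H$ acts. A *class at* a vertex $w$ is an $H_w$-orbit of children of $w$. A subtree $X$ is *thin* if it contains the root, is closed under parents, and contains at most $t$ vertices of each class. Its *residues* are the sets $C\setminus X$, for the classes $C$ at vertices of $X$. Write $H_X$ for its pointwise stabilizer.

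We call $S$ *free* if all classes have size at least $d$ and, for every thin $X$, the residues of $X$ are independent under $H_X$. Residues then have size at least 7.

**Lemma A.3.** There are a free tree $S$ and an equivariant map $\pi:\mathcal F\to S$ with $H_{\pi(u)}=H_u$ for all $u$.

*Proof.* Start with a single vertex $\pi(\Omega)$, and extend $\pi$ downwards, treating the children of one orbit $O=Hv$ at a time. We maintain one more property. For each child $c$ of $u$, either $\pi(c)=\pi(u)$, or $\pi(c)$ lies in a class at $\pi(u)$ of size greater than $\sqrt{|c|}$. Consequently,
$$\text{every class met by the path to }\pi(u)\text{ has size greater than }\sqrt{|u|}. \tag{3}$$
The equality of stabilizers makes $\pi$ injective on each orbit.

If $v$ is frozen, map each child of a node in $O$ to the image of its parent. Otherwise let $l=|\mathrm{ch}(v)|\le|v|$, and let $P$ be the path from the root to $\pi(v)$. Then $H_P=H_v$.

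Suppose first that $\mathrm{ch}(v)$ is linked under $H_v$ with a residue $C\setminus P$, where $C$ is a class at $w\in P$. If $w\ne\pi(v)$, then (3) gives $|H_w:H_v|>\sqrt l$. This contradicts Lemma A.2, since $|C|\le l+1$. So $w=\pi(v)$. We define $\pi$ on $\mathrm{ch}(v)$ by the link and extend it equivariantly, leaving $S$ unchanged.

Suppose now that there is no such link. We prove three claims about the current tree.

*Claim 1. If $X$ is thin, $u\in O$ and $\pi(u)\in X$, then $\mathrm{ch}(u)$ and the residues of $X$ are independent under $H_X$.*

We may assume $u=v$, and we use induction on $|X|$. For $X=P$, apply (G2). Otherwise take a leaf $a$ of $X$ outside $P$. By induction and (G3), $\mathrm{ch}(v)$ and the residues at vertices other than $a$ are independent under $H_X$. By freeness and (G2), it remains to exclude a link between $\mathrm{ch}(v)$ and a class $C$ at $a$.

If $X$ has another leaf outside $P$, the same argument with that leaf excludes it. Otherwise $X$ is the union of $P$ and the path to $a$. Let $b$ be the first vertex of this path outside $P$. By freeness, some $h\in H_v$ moves $b$. The subtree $X\cup hX$ is a union of three paths, so it is thin. Under its pointwise stabilizer, both $C$ and $hC$ would be linked with $\mathrm{ch}(v)$, and hence with each other. They are distinct residues of this subtree, which contradicts freeness.

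*Claim 2. Let $u,u'\in O$, and let $X$ be thin and contain $\pi(u)$ and $\pi(u')$. If $\mathrm{ch}(u)$ and $\mathrm{ch}(u')$ are unlinked under $H_u\cap H_{u'}$, they are unlinked under $H_X$.*

Start with the two paths, and add the vertices of $X$ one at a time, parents first. Before each addition, the two sets and all residues are independent, by Claim 1 and (G2). By (G3), the two sets remain independent afterwards.

*Claim 3. For distinct $u,u'\in O$, the sets $\mathrm{ch}(u)$ and $\mathrm{ch}(u')$ are unlinked under $H_u\cap H_{u'}$.*

Write $u\sim u'$ when they are linked. Claim 2, applied to three paths, shows that $\sim$ is transitive. So it is an $H$-invariant equivalence relation. By Claim 1 and uniqueness of links, the links within an equivalence class are compatible with composition.

Suppose the equivalence class $E$ of $v$ contains some $v'\ne v$, and let $K$ be its setwise stabilizer. Identifying the sets $\mathrm{ch}(u)$, for $u\in E$, along their links gives a $K$-set that is linked with $\mathrm{ch}(v)$ under $H_v$.

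The vertices $\pi(v)$ and $\pi(v')$ are distinct and have equal depth. Let $b$ be the first vertex outside $P$ on the path to $\pi(v')$, and let $m$ be the size of its class. By freeness, $H_v$ moves $b$, and hence $v'$, to at least $m-1$ positions. Thus $|K:H_v|=|E|\ge m>\sqrt l$ by (3). This contradicts Lemma A.2 and proves the claim.

For every $u\in O$, now attach a copy of $\mathrm{ch}(u)$ as a new class at $\pi(u)$, and map each child to its copy. Let $X$ be thin in the enlarged tree, with old part $X_0$. By the three claims and (G2), all residues of $X_0$, old and new, are independent under $H_{X_0}$. The new vertices are leaves, so repeated use of (G3) gives independence for $X$. Hence the enlarged tree is free. ∎

**Lemma A.4.** There is a tree $T$ on $\Omega$ with $H\le\mathrm{Aut}(T)\le G$.

*Proof.* For $w\in S$, let $\Omega_w$ be the set of points $x$ such that $\pi(x)$ is $w$ or a descendant of $w$. Let the nodes of $T$ be the nonempty sets $\Omega_w$ and the singletons. Label points by their $H$-orbits. Then $H\le\mathrm{Aut}(T)$.

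Let $g\in\mathrm{Aut}(T)$ and $x_1,\dots,x_t\in\Omega$. We show that some element of $H$ agrees with $g$ on these points. It follows that $g$ preserves every relation of $B$.

Let $X$ be the union of the paths to the vertices $\pi(x_i)$. It is thin. For a vertex $a$ on the $i$-th path, let $\phi(a)$ be the vertex of the same depth on the path to $\pi(gx_i)$. Since $gx_i\in Hx_i$, we have $\phi(a)\in Ha$. The nodes $g\Omega_a$ and $\Omega_{\phi(a)}$ have equal size and both contain $gx_i$, so they coincide. Distinct vertices of equal depth have disjoint sets $\Omega_w$. Hence $\phi$ is well defined and injective, and it preserves parents.

We realize $\phi$ in $H$ one vertex at a time. Suppose $h\in H$ agrees with $\phi$ on a rooted subtree $X_0$, and let $a\in X\setminus X_0$ have its parent in $X_0$. Then $a$ and $h^{-1}\phi(a)$ have the same parent and lie in the same $H$-orbit. They therefore lie in the same class, and both are outside $X_0$. By freeness, some $h'\in H_{X_0}$ maps $a$ to $h^{-1}\phi(a)$. Replace $h$ by $hh'$.

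Finally $\pi(hx_i)=\pi(gx_i)$ for all $i$. Since $\pi$ is injective on orbits, $hx_i=gx_i$. ∎

### A.3 Recovering the tree

Lemmas A.1 and A.4 give $\mathrm{Aut}(B,\chi)=\mathrm{Aut}(T[\chi])$. Call distinct siblings *twins* if their labelled subtrees are isomorphic. A tree is *tame* if no node has exactly one twin.

Every tree has three pairwise non-isomorphic tame refinements of its labels by three colours. For a singleton this is clear. For an inner node and $j\in\mathbb Z_3$, give all children of each isomorphism type the $j$-th refinement of that type. If a type occurs exactly twice, use its $j$-th and $(j+1)$-th refinements instead. The three results are tame and pairwise non-isomorphic.

Thus, with $e=\lceil\log_2(42d^2)\rceil$, some $e$-tuple $\bar\chi$ makes $W=\mathrm{Aut}(B,\bar\chi)$ the automorphism group of a tame tree $T'$.

Let $x\ne y$ lie in one $W$-orbit. Let $u\ni x$ and $u'\ni y$ be children of their least common ancestor. They are twins, and we claim that $K(x,y)=u$.

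- Let $z\in u$ and $y'\in W_x\,y$. The least node containing $x,z$ lies within $u$, whereas the least node containing $y',z$ properly contains $u$. So the two pairs lie in different orbits.
- Let $z\notin u$. By tameness, $u$ has a twin $u''$ avoiding $z$. Exchanging $u'$ with $u''$ if necessary gives some $y'\in W_x\,y$ inside $u''$. As $x$ and $y'$ lie in one orbit, we can exchange $u$ with $u''$ so as to send $x$ to $y'$. This exchange fixes $z$, so $z\notin K(x,y)$.

Hence the nodes of $\mathrm{tree}(W)$ are $\Omega$, the singletons, and the nodes of $T'$ that have twins. In particular it is a tree, and $W$ preserves it.

Conversely, let $g$ preserve $\mathrm{tree}(W)$. It preserves the $W$-orbits of points, and hence the labels of $T'$. Let $u$ be a node of $T'$, and let $v\supseteq u$ be the least node that has a twin or is $\Omega$. Then $W_v$ fixes $u$. Consequently $u=v\cap\Delta$, where $\Delta$ is the union of the $W$-orbits meeting $u$.

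Choose $x\in u$ and $w\in W$ with $gx=wx$. The nodes $gv$ and $wv$ intersect and have equal size, so they coincide. Therefore $gu=wv\cap\Delta=wu$ is a node of $T'$. Thus $g\in W$, which completes the proof of Proposition 3. ∎

## Appendix B: The Complexity of Evaluation

### B.1 General bounds

Let $\mathsf P$ have order $k+1$ and width $r$, and put $\Theta=\Theta(\mathsf P)$. A first-order type in $\Theta$ has at most $2^{n^r}$ values. A type whose argument types have $s_1,\dots,s_m$ values has $2^{s_1\cdots s_m}$ values. By induction on the order, $|D^\Theta|\le\exp_k(O(n^r))$. Bounds of this form are closed under polynomials.

We recall the semantics from Charalambidis et al. (2025, Appendices A and B). Given two-valued interpretations $I\le J$, every expression has a lower and an upper value.

- A variable has its assigned value in both positions, and a predicate constant $p$ has the values $I(p)$ and $J(p)$.
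- Equality is exact, and conjunction acts componentwise. Negation exchanges and complements the two values.
- The lower value of $E_1E_2$ is the meet of the results of applying the lower value of $E_1$ to all objects between the two values of $E_2$. The upper value is the corresponding join for the upper value of $E_1$.

Applying the rules with lower or upper body values gives $A(I,J)_1$ and $A(I,J)_2$, respectively. The well-founded model is the limit, starting from $(\bot,\top)$, of
$$(I,J)\mapsto\big(\mathrm{lfp}\,A(\cdot,J)_1,\ \mathrm{lfp}\,A(I,\cdot)_2\big),$$
where the second inner iteration starts at $I$. The stable models are the fixed points of this map with $I=J$.

All objects mentioned in the rule for application belong to sorts of $D^\Theta$. By induction on expressions, $A$ is therefore first-order definable from $I$ and $J$. Both inner iterations are increasing, and along the outer iteration $I$ and the complement of $J$ increase. So a formula defines the atoms true in the well-founded model. By (L2), this proves the first assertion of Theorem 6.

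For Theorem 8, guess an interpretation, check stability by the inner iterations, and test whether the output atom is present (brave) or absent (the complement of cautious). This takes time polynomial in $|D^\Theta|$.

### B.2 The monadic bound

For $k=r=1$, the only sorts are individuals, truth values and sets. We encode all of them as sets.

**Lemma B.1.** For every formula $\varphi$ over these sorts there is a constant $v$ with the following property. Given a structure $B$ and a sound tree $T$ for it, let $\nu$ be the number of orbits of $\mathrm{Aut}(T)$ on $v$-tuples of sets. In time polynomial in $\nu$ and the size of $(B,T)$, we can evaluate $\varphi$ on any given tuple, and find a satisfying tuple if one exists.

*Proof.* Absorb the parameters of fixed-point operators into their relations. Let $v$ bound the number of variables and the arities of these relations. The string $\mathrm{code}(T[\bar X])$ identifies the orbit of $\bar X$ and is computable in polynomial time.

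Find representatives of all orbits on $v$-tuples by breadth-first search. Start from the tuple of empty sets, add one point to one set at each step, and retain a tuple only when its code is new. Induction on the total size of a tuple shows that its orbit is reached.

Since $\mathrm{Aut}(T)\le\mathrm{Aut}(B)$, all relations defined by subformulas and all fixed-point stages are unions of orbits. Store them as sets of codes. Atoms and Boolean operations are evaluated on representatives. A tuple $\bar X$ satisfies $\exists Y\psi$ exactly when some representative $(\bar X',Y')$ satisfies $\psi$ and $\bar X'$ has the same code as $\bar X$. Each induction ends within $\nu+1$ rounds, and the nesting depth is fixed. ∎

It remains to find a sound tree with few orbits. We do so by applying Lemma B.1 to the formulas of Lemma 4 themselves, one input tuple at a time.

The encoding of $D$ supplies an order on $\Omega$, and hence the chain (2). Let $D_i$ have universe $\Omega$ and the relations of $D$ intersected with $I(\bar p_i)$. We compute trees $T_i$ and $e$-tuples $\bar\chi_i$ satisfying
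$$\mathrm{Aut}(D_i,\bar\chi_i)\le\mathrm{Aut}(T_i)\le\mathrm{Aut}(D_i). \tag{4}$$
For $i=0$, take empty sets and the tree with constant labels whose nodes are $\Omega$ and the singletons.

Given $T_i$, the tree $T_i[\bar z_{i+1}]$ is sound for $D_{i+1}$. Use it in Lemma B.1 to find a tuple $\bar\chi_{i+1}$ satisfying the formula of Lemma 4(c) on $D_{i+1}$. In the same way, evaluate the preorder of Lemma 4(b) on the tuples $\bar\chi_{i+1}xy$. This gives the orbits of $\mathrm{Aut}(D_{i+1},\bar\chi_{i+1})$ on pairs. From them, compute
$$T_{i+1}=\mathrm{tree}(\mathrm{Aut}(D_{i+1},\bar\chi_{i+1}))$$
in polynomial time, with labels at most $n$. It satisfies (4).

We now bound the cost. The structure $D_i$ is defined from $D$ and $\bar p_i$, so (4) implies
$$\mathrm{Aut}(D,\bar p_i,\bar\chi_i,\bar z_{i+1})\le\mathrm{Aut}(T_i[\bar z_{i+1}]).$$
The group on the left is the stabilizer in $\mathrm{Aut}(D)$ of $3t+e$ sets. Its orbits on $v$-tuples of sets inject into the orbits of $\mathrm{Aut}(D)$ on $(v+3t+e)$-tuples, by prefixing those sets. Choose $v$ large enough for the two formulas of Lemma 4 and for the formula of B.1. Then in every round
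$$\nu\le\mathrm{col}_q(D),\qquad\text{where } q=2^{v+3t+e}.$$
This bound does not grow with $i$.

After $n^t$ rounds, $T_M$ is sound for $D$ and obeys the same bound. Apply Lemma B.1 once more, to the formula defining the well-founded output. The total time is polynomial in $n$ and $\mathrm{col}_q(D)$. By (1), the query belongs to $\mathsf{COL}$, which completes the proof of Theorem 6. ∎
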